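# LOCAL CHARACTERIZATION OF MONOTONE OPTIMAL POLICIES FOR SCALAR LINEAR MARKOV CONTROL PROCESSES WITH A POSITIVE NOISE DENSITY

Claude

*Autonomous unpublished manuscript*

Scalar linear Markov control processes with positive coefficients and a convex superadditive cost are known to have decreasing optimal policies. Here it is asked which decreasing functions arise in this way. The control set is a fixed closed interval, and the noise has a finite mean and a positive, bounded, continuous density. It is proved that a function on a compact interval is the restriction of the greatest or least optimal policy, for some cost and some discount factor, if and only if it is decreasing and absolutely continuous with a square-integrable derivative. When the value function is not constant, the necessity comes from an inequality which does not involve the cost and whose constant is best possible. As an application, given an initial distribution and a policy with finite discounted first moments, there is one decreasing stationary policy with this regularity which is at least as good for all these costs at once.

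*Keywords:* monotone minimizer, Markov control process, monotone optimal policy, inverse optimal control, maximal function, complete class

*AMS Subject Classification:* 90C40, 93E20, 49N45

## 1. INTRODUCTION

Consider the Markov control process (MCP) on $\mathbb R$ given by

$$x_{t+1}=\gamma x_t+\delta a_t+\xi_t,\qquad \gamma,\delta>0, \tag{1}$$

with discount factor $\alpha$. Flores-Hernández and Montes-de-Oca [5] proved that a convex superadditive cost yields a decreasing optimal policy. Their costs need not be smooth or strictly convex, so one might expect nearly every decreasing function to be optimal for one of them. The question studied here is which decreasing functions actually are.

For static problems the expectation is right. Every continuous decreasing function on a compact interval is the unique minimizer of a convex superadditive function (Theorem 3.2).

For MCPs it is wrong. Suppose that the controls range over a fixed closed interval, and that the noise has a finite mean and a positive, bounded, continuous density $\Delta$. Unless the optimal value function is constant, the optimal policy $f$ is unique and locally absolutely continuous, and $T(x):=\gamma x+\delta f(x)$ satisfies

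$$\alpha\,\min_{y\in I}\int_I T'(x)^2\,\Delta(y-T(x))\,dx\le 1 \tag{2}$$

on every compact interval $I$. The cost does not appear in (2). Conversely, every decreasing absolutely continuous function on $I$ with a square-integrable derivative is part of an optimal policy when $\alpha$ is small enough. For unconstrained controls, the necessary and the sufficient bounds on $\alpha$ differ only by the factor $1+\sqrt2$ and by the local oscillation of $\Delta$.

The closest antecedents concern the inverse problem of optimal growth. Boldrin and Montrucchio [2] showed that every $C^2$ map on a compact convex set is the optimal policy of a deterministic concave program. Mitra and Sorger [10] extended this to Lipschitz maps, and gave necessary and sufficient conditions on pairs formed by a policy and a value function. Stochastic versions of [2] are in [9] and [13]. In [14] the dynamics are designed from a prescribed $C^2$ value function.

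The comparison between the convexity gaps of the value function before and after a transition is taken from [10], and so is the construction of a cost from tangent planes. The contribution here is to eliminate the value function and to identify the exact local class of policies, which is strictly larger than the Lipschitz class. Moreover, the cost obtained is superadditive.

Earlier regularity results give continuity of optimal policies [11], or Lipschitz continuity or differentiability under additional structure, curvature or smoothness of the cost [1, 7, 12]. Inequality (2) needs no such hypothesis.

Since (2) is uniform in the cost, it also leads to a dynamic counterpart of the complete class theorem of Karlin and Rubin [8] (Theorem 4.4). For atomless models, Feinberg and Piunovskiy [4] match finitely many criteria with a deterministic stationary policy. In the more special model (1), an infinite-dimensional cone of criteria is dominated by one continuous monotone policy, and the initial distribution may have atoms.

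Section 2 collects the preliminaries, and Section 3 deals with static problems. The main results are stated in Section 4, illustrated in Section 5, and proved in Section 6. Sections 7 and 8 contain the average cost case and the conclusions.

## 2. PRELIMINARIES

### 2.1. Terminology and some results of real analysis

Monotonicity is meant in the weak sense, and intervals have nonempty interior. A function $G$ of two real variables is *superadditive* if $G(y,a)+G(x,b)\le G(y,b)+G(x,a)$ whenever $x\le y$ and $a\le b$. It is *inf-compact* if all the sublevel sets of each $G(x,\cdot)$ are compact.

For a compact interval $I$, $H^1(I)$ is the set of absolutely continuous functions on $I$ whose derivative is in $L^2(I)$. A function on $\mathbb R$ is in $H^1_{\rm loc}$ if it is in $H^1(I)$ for every such $I$.

**Lemma 2.1.** (F. Riesz, see [15]) A function $g$ is in $H^1(I)$ if and only if the sums $\sum_i (g(x_{i+1})-g(x_i))^2/(x_{i+1}-x_i)$, over all finite partitions of $I$, are bounded. In that case their supremum is $\int_I (g')^2$.

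Let $\mathcal Mg(z)$ be the supremum of the averages of $|g|$ over the compact intervals which contain $z$.

**Lemma 2.2.** (Grafakos and Montgomery-Smith [6]) For $g\in L^2(\mathbb R)$, $\|\mathcal Mg\|_2\le(1+\sqrt2)\|g\|_2$. Consequently, $\int |g|\,\mathcal Mg\le(1+\sqrt2)\int g^2$.

For a convex function $H$, put $JH(x,y):=H(x)+H(y)-2H(\frac{x+y}2)$. If $H$ is finite on $\mathbb R$ and the measure $\mu$ is its second derivative, then

$$JH(x,y)=\int_{(x,y)}\min\{z-x,\,y-z\}\,\mu(dz),\qquad x<y. \tag{3}$$

For differentiable $H$, put $D_H(y,x):=H(y)-H(x)-H'(x)(y-x)$.

### 2.2. Markov control processes

The following assumption is in force for all the MCPs in this paper.

**Assumption 2.1.**

a) The state space is $\mathbb R$. The admissible controls form a closed interval $A$, possibly unbounded, which does not depend on the state.

b) The dynamics are (1), where the $\xi_t$ are i.i.d. copies of a random variable $\xi$ with $\mathrm E|\xi|<\infty$.

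c) $\xi$ has a density $\Delta$ which is bounded, continuous and positive on $\mathbb R$.

Let $\mathcal C$ be the set of costs $c:\mathbb R\times A\to[0,\infty)$ which are lower semicontinuous (l.s.c.), inf-compact, convex and superadditive. A general policy may be randomized and may depend on the history. A *stationary* policy is a Borel function $f:\mathbb R\to A$.

For $\alpha\in(0,1)$, a policy $\pi$ and an initial distribution or state $\nu$, write

$$V_c(\pi,\nu):=\mathrm E^\pi_\nu\sum_{t\ge0}\alpha^tc(x_t,a_t),\qquad V_c^*(x):=\inf_\pi V_c(\pi,x),\qquad W_c(u):=\mathrm EV_c^*(u+\xi).$$

**Lemma 2.3.** Let $c\in\mathcal C$. Then $V_c^*$ is convex, and it is either finite everywhere or infinite everywhere. It satisfies

$$V_c^*(x)=\min_{a\in A}\,[c(x,a)+\alpha W_c(\gamma x+\delta a)]. \tag{4}$$

Optimal stationary policies exist, and they are the stationary policies which attain the minimum in (4) at every $x$.

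Proof. For a compact interval $I$, the set $\{(x,a):x\in I,\ c(x,a)\le s\}$ is closed and convex, and it contains no half-line. Hence it is compact. The transition law is weakly continuous. Under these two conditions, Theorem 2 of [3] gives (4), the statement on policies, and the increasing convergence of value iteration from $0$ to $V_c^*$.

Value iteration preserves convexity. If $V_c^*$ is finite at one point, then so is $W_c$, by (4). Since $\Delta>0$, $V_c^*$ is then finite almost everywhere (a.e.), and therefore everywhere by convexity. □

Let $\mathcal C_\alpha$ be the set of $c\in\mathcal C$ for which $V_c^*$ is finite. In the present model these are exactly the costs for which Assumptions 4.1 and 4.2 and Condition C1 of [5] hold. For $c\in\mathcal C_\alpha$, the function $W_c$ is nonnegative and l.s.c., so the minimizers in (4) form a compact set. Denote its greatest and least elements by $\overline f_c(x)$ and $\underline f_c(x)$.

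**Lemma 2.4.** ([5], Lemma 6.4) For $c\in\mathcal C_\alpha$, both $\overline f_c$ and $\underline f_c$ are decreasing.

Proof. The argument is recalled because $W_c$ may take the value $+\infty$. Let $a<b$ be minimizers at $x<y$, respectively. The points $\gamma x+\delta b$ and $\gamma y+\delta a$ lie between $\gamma x+\delta a$ and $\gamma y+\delta b$, and the two pairs have the same sum. By the convexity of $W_c$ and the superadditivity of $c$, exchanging $a$ and $b$ does not increase the sum of the two brackets in (4). So $b$ is also a minimizer at $x$, and $a$ is also a minimizer at $y$. □

## 3. MONOTONE MINIMIZERS

### 3.1. Superadditive majorants

The next theorem separates the requirement of superadditivity from that of convexity. Its proof applies twice Topkis' argument that maximization preserves supermodularity [16].

**Theorem 3.1.** Let $f$ be a decreasing real function on an interval $X$, and let $G_0:\mathbb R^2\to\mathbb R$ be convex and Lipschitz.

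a) There is a convex, Lipschitz and superadditive function $G\ge G_0$ which equals $G_0$ on the graph of $f$.

b) If $G_0\ge\varepsilon(|x|+|a|)-\rho$ on that graph, with $\varepsilon>0$, then $G$ can be chosen to satisfy this inequality on $\mathbb R^2$.

Proof. Choose $L$ such that $B:=[-L,L]^2$ contains all the subgradients of $G_0$. In case b) take also $L\ge\varepsilon$. Define

$$\varphi(p,q):=\sup_{x\in X}\,[px+qf(x)-G_0(x,f(x))],\qquad G(x,a):=\sup_{(p,q)\in B}[px+qa-\varphi(p,q)].$$

Taking for $(p,q)$ a subgradient of $G_0$ at $(x,a)$ shows that $G\ge G_0$. The definition of $\varphi$ gives $G\le G_0$ on the graph of $f$. Thus $G$ is a supremum of affine functions with bounded slopes, and it is finite at some point. Hence it is convex and Lipschitz.

Let $p\le p'$, $q\le q'$ and $x,y\in X$, and consider $[px+qf(x)]+[p'y+q'f(y)]$. If $x\ge y$, this expression does not decrease when $p$ and $p'$ are exchanged. If $x<y$, then $f(x)\ge f(y)$, and it does not decrease when $q$ and $q'$ are exchanged. Therefore

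$$\varphi(p,q)+\varphi(p',q')\le\varphi(p',q)+\varphi(p,q'). \tag{5}$$

Now let $x\le y$, $a\le b$ and $P_1,P_2\in B$. Their componentwise maximum and minimum belong to $B$, and

$$P_1\cdot(y,a)+P_2\cdot(x,b)\le (P_1\vee P_2)\cdot(y,b)+(P_1\wedge P_2)\cdot(x,a).$$

By (5), $\varphi(P_1\vee P_2)+\varphi(P_1\wedge P_2)\le\varphi(P_1)+\varphi(P_2)$. Taking suprema over $P_1$ and $P_2$ proves that $G$ is superadditive.

In case b), $\varphi\le\rho$ on $[-\varepsilon,\varepsilon]^2$, which gives the lower bound for $G$. □

### 3.2. Prescribed minimizers

**Theorem 3.2.** Let $f$ be continuous and decreasing on a compact interval $I$. There is a nonnegative, Lipschitz, inf-compact, convex and superadditive function $G$ on $I\times\mathbb R$ such that $f(y)$ is the only minimizer of $G(y,\cdot)$, for each $y\in I$.

Proof. Let $\eta(r)$ be the infimum of $1$ and of the numbers $(x-y)^2$ with $x,y\in I$ and $|f(x)-f(y)|\ge r$. The function $\eta$ is increasing, and it is positive for $r>0$ by uniform continuity.

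Take $R>\max f-\min f$ and put $\omega(r):=R^{-1}\int_0^r\eta$. Then $\omega$ is convex, increasing, Lipschitz, unbounded, and positive for $r>0$. Also, $\omega(|f(x)-f(y)|)\le(x-y)^2$. The function

$$G_0(y,a):=\max_{x\in I}\,[2xy-x^2+\omega(|a-f(x)|)]$$

is convex and Lipschitz. For $y\in I$ it satisfies $G_0(y,f(y))=y^2$ and $G_0(y,a)\ge y^2+\omega(|a-f(y)|)$. Theorem 3.1 a) finishes the proof. □

## 4. MONOTONE OPTIMAL POLICIES OF DISCOUNTED MCPs

### 4.1. Notation

The set to be described is that of the policies supplied by [5]:

$$\mathbb F_\alpha:=\{\overline f_c:c\in\mathcal C_\alpha\}\cup\{\underline f_c:c\in\mathcal C_\alpha\}.$$

Let $f$ be locally absolutely continuous on a closed interval $I$, and let $T(x):=\gamma x+\delta f(x)$. Define

$$\mathcal E_I(f):=\int_I(T')^2,\qquad m_I(f):=\inf_{x,y\in I}\Delta(y-T(x)),\qquad M_I(f):=\sup_{x,y\in I}\Delta(y-T(x)).$$

### 4.2. Main results

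Assumption 2.1 is a hypothesis of all four theorems. They are proved in Section 6.

**Theorem 4.1.** Let $c\in\mathcal C_\alpha$. If $V_c^*$ is constant, then $\overline f_c$ and $\underline f_c$ are affine. Otherwise, and in particular if $c$ is strictly convex, there is a unique optimal stationary policy $f$. It belongs to $H^1_{\rm loc}$ and satisfies (2). Consequently,

$$\alpha\,m_I(f)\,\mathcal E_I(f)\le1\quad\text{for every compact interval } I. \tag{6}$$

**Theorem 4.2.** Let $f:\mathbb R\to A$ be decreasing and locally absolutely continuous. Suppose that one of the following holds:

a) $T'=0$ a.e. outside a closed interval $S$ (possibly $S=\mathbb R$), and $(1+\sqrt2)\,\alpha\,M_S(f)\,\mathcal E_S(f)<1$;

b) $\alpha\left[\gamma+(1+\sqrt2)\,\delta^2\|\Delta\|_\infty\int_{\mathbb R}(f')^2\right]<1$.

Then $f$ is the unique optimal stationary policy for some Lipschitz and strictly convex cost $c\in\mathcal C_\alpha$.

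**Theorem 4.3.** Let $I$ be a compact interval and let $g:I\to A$.

a) $g$ is the restriction of a member of $\mathbb F_\alpha$, for some $\alpha\in(0,1)$, if and only if $g$ is decreasing and $g\in H^1(I)$.

b) Fix $\alpha$, and suppose that $A=\mathbb R$ or $\alpha\gamma<1$. Let $\bar x$ be interior to $I$. Then $g$ agrees near $\bar x$ with a member of $\mathbb F_\alpha$ if and only if $g$ is decreasing and of class $H^1$ on some compact interval around $\bar x$.

c) Suppose that $A=\mathbb R$ and that $g\in H^1(I)$ is decreasing and not affine. The supremum $\alpha^*(g)$ of the discount factors in a) satisfies

$$\min\left\{1,\ \frac1{(1+\sqrt2)\,M_I(g)\,\mathcal E_I(g)}\right\}\le\alpha^*(g)\le\frac1{m_I(g)\,\mathcal E_I(g)}.$$

**Theorem 4.4.** Fix $\alpha$, an initial distribution $\nu$, and a policy $\pi$ such that $\mathrm E^\pi_\nu\sum_t\alpha^t(|x_t|+|a_t|)<\infty$. There is a decreasing stationary policy $f\in H^1_{\rm loc}$ which satisfies (6) and

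$$V_c(f,\nu)\le V_c(\pi,\nu)\quad\text{for all } c\in\mathcal C. \tag{7}$$

If $\pi$ is stationary and is not a.e. equal to a decreasing function in $H^1_{\rm loc}$, then (7) is strict for some $c\in\mathcal C_\alpha$.

**Remark 4.1.** The change of variable $a\mapsto-a$ transfers these theorems to Condition C2 of [5]. There $\delta<0$, the costs are subadditive, and the policies are increasing.

## 5. EXAMPLES

**Example 5.1.** *A modulus of continuity common to all costs.* Take $A=[-1,1]$, $\gamma=\delta=1$, and standard normal noise. If $I$ has length at most $1$, then $m_I(f)\ge\Delta(2)>(4.31)^{-2}$. By (6) and the Cauchy–Schwarz inequality, every $f\in\mathbb F_\alpha$ satisfies

$$0\le f(x)-f(x+h)\le h+4.31\sqrt{h/\alpha},\qquad 0<h\le1 .$$

(In the affine case of Theorem 4.1, $f$ is bounded and hence constant.)

**Example 5.2.** *Functions which are never optimal.* On $[-1,1]$ take $g(x)=-\operatorname{sgn}(x)|x|^p$, with $p>0$ and $A\supset[-1,1]$. By Theorem 4.3 a), $g$ is the restriction of a member of some $\mathbb F_\alpha$ exactly when $p>1/2$. The negative of the Cantor function is never such a restriction, although it is Hölder continuous with exponent $\log2/\log3>1/2$. By Theorem 3.2, all these functions are minimizers of static problems.

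**Example 5.3.** *A rough optimal policy.* Suppose that $\alpha\gamma<1$. Let $\psi(z):=z^{-1/2}/|\log z|$ on $(0,1/2)$ and $\psi:=0$ elsewhere, so that $\psi\in L^1\cap L^2$. Enumerate the rationals as $\{r_n\}$, take $\bar a$ interior to $A$, and put

$$f(x):=\bar a-\varepsilon\sum_{n\ge1}2^{-n}\int_{-\infty}^x\psi(z-r_n)\,dz .$$

For small $\varepsilon>0$, Theorem 4.2 b) makes $f$ the unique optimal stationary policy for a strictly convex cost. For small $h$,

$$f(r_n)-f(r_n+h)\ge\varepsilon2^{-n}\sqrt h/|\log h|.$$

So there is no interval on which $f$ is Hölder continuous with an exponent greater than $1/2$.

**Example 5.4.** *The constant $1$ in (2) and (6) is best possible.* Let $A=\mathbb R$, with any $\alpha,\gamma,\delta$ and $\Delta$, and let $0<r<1$. For $\ell>0$ define $k>0$ by $\alpha k^2\ell\,\Delta(0)=r$. Put $I:=[0,\ell]$ and

$$T(x):=-k\min\{x^+,\ell\},\qquad f(x):=(T(x)-\gamma x)/\delta.$$

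As $\ell\to0$, also $k\ell\to0$. Hence $\alpha m_I(f)\mathcal E_I(f)$ and $\alpha M_I(f)\mathcal E_I(f)$ both tend to $r$. By Remark 6.1 below, $f$ is optimal for a strictly convex cost in $\mathcal C_\alpha$ once $\ell$ is small.

## 6. PROOFS OF THEOREMS 4.1–4.4

The value $\alpha=1$ is allowed in Lemmas 6.1 and 6.2, for use in Section 7.

### 6.1. Necessity

**Lemma 6.1.** Let $V:\mathbb R\to\mathbb R$ be convex and not affine, and let $W(u):=\mathrm EV(u+\xi)\in(-\infty,\infty]$.

a) $W$ is strictly convex where it is finite.

b) Let $T:\mathbb R\to\mathbb R$ be locally bounded, with $W\circ T$ finite and

$$JV(x,y)\ge\alpha\,JW(T(x),T(y)),\qquad x,y\in\mathbb R. \tag{8}$$

Then $T\in H^1_{\rm loc}$, and (2) holds on every compact interval.

Proof. Let $\mu\ne0$ be the second derivative of $V$. For a compact interval $B$, put

$$w_B(u):=\int_B\Delta(y-u)\,\mu(dy).$$

This function is continuous, and it is positive if $\mu(B)>0$. If $W$ is finite at $u<u'$, then $JW(u,u')=\mathrm E\,JV(u+\xi,u'+\xi)$. So (3) and Tonelli's theorem give

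$$JW(u,u')\ge\int_u^{u'}\min\{r-u,\,u'-r\}\,w_B(r)\,dr. \tag{9}$$

Choosing $B$ with $\mu(B)>0$ proves a).

For b), keep this $B$ and fix a compact interval $I$. Let $w_0>0$ be a lower bound of $w_B$ on a compact interval which contains $T(I)$. For $x<y$ in $I$, (3), (8) and (9) yield

$$\frac{\alpha w_0}4\,(T(y)-T(x))^2\le JV(x,y)\le\frac{y-x}2\,\mu((x,y)). \tag{10}$$

Divide by $y-x$ and sum over a partition of $I$. Lemma 2.1 shows that $T\in H^1(I)$. If $\mu(I)=0$, then $T$ is constant on $I$ by (10), and (2) is trivial.

Suppose that $\mu(I)>0$, and let $v$ be the density of the absolutely continuous part of $\mu$. At almost every $x\in I$, $T$ is differentiable and the total variation of $\mu(dz)-v(x)\,dz$ on $(x,x+h)$ is $o(h)$. At such a point, (3) and (9) with $B=I$ give

$$JV(x,x+h)=\tfrac14v(x)h^2+o(h^2),\qquad JW(T(x),T(x+h))\ge\tfrac14w_I(T(x))\,T'(x)^2h^2+o(h^2).$$

By (8), $v\ge\alpha\,(T')^2\,w_I(T)$ a.e. on $I$. Integration gives

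$$\mu(I)\ge\int_Iv\ge\alpha\int_I\left[\int_IT'(x)^2\Delta(y-T(x))\,dx\right]\mu(dy).$$

Bounding the bracket by its minimum over $y\in I$ and cancelling $\mu(I)$ proves (2). □

**Proof of Theorem 4.1.** Suppose first that $V_c^*$ is a constant $k$. By (4), $c\ge(1-\alpha)k$, and the minimizing pairs form the convex set on which equality holds. This set contains a segment, so $c$ is not strictly convex. Moreover, $\overline f_c$ is concave and $\underline f_c$ is convex. Their difference is concave and nonnegative on $\mathbb R$, hence constant. So both are affine.

If $V_c^*$ is not constant, then it is not affine, because it is nonnegative. By Lemma 6.1 a), the minimizer $f(x)$ in (4) is unique. By Lemma 2.4, $f$ is decreasing, so $T$ is locally bounded. By (4), $W_c\circ T$ is finite.

Use the control $\frac12(f(x)+f(y))$ at the state $\frac12(x+y)$. The convexity of $c$ gives

$$\begin{aligned}2V_c^*\Big(\frac{x+y}2\Big)&\le c(x,f(x))+c(y,f(y))+2\alpha W_c\Big(\frac{T(x)+T(y)}2\Big)\\&=V_c^*(x)+V_c^*(y)-\alpha\,JW_c(T(x),T(y)).\end{aligned}$$

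This is (8), and Lemma 6.1 b) applies. □

### 6.2. Sufficiency

Let $f:\mathbb R\to A$ be decreasing and locally absolutely continuous. For almost every $z$, define

$$\kappa(z):=\sup_{y\ne z}\,T'(z)\,\frac{T(y)-T(z)}{y-z},\qquad \mathcal Lv(z):=\kappa(z)\int\Delta(y-T(z))\,v(y)\,dy .$$

Letting $y\to z$ shows that $\kappa\ge (T')^2\ge0$. The supremum may be taken over rational $y$, so $\kappa$ is measurable.

**Lemma 6.2.** Suppose that

i) $\alpha\limsup_{|x|\to\infty}|T(x)/x|<1$;

ii) there are $\beta>\alpha$ and a positive $v\in L^1(\mathbb R)$ such that $\beta\mathcal Lv\le v$ a.e.

Then there are constants $\rho\ge0$ and $\varepsilon_0>0$, and strictly convex Lipschitz functions $V\ge0$ and $c\in\mathcal C$, such that $c(x,a)\ge\varepsilon_0(|x|+|a|)$ and

$$\rho+V(x)=\min_{a\in A}\,[c(x,a)+\alpha\,\mathrm EV(\gamma x+\delta a+\xi)], \tag{11}$$

where $f(x)$ is the only minimizer. If $\alpha<1$, then $c\in\mathcal C_\alpha$ and $f$ is its unique optimal stationary policy.

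Proof. Decrease $\beta$, keeping $\beta>\alpha$, so that i) holds with $\beta$ in place of $\alpha$. Condition ii) remains valid.

*Step 1: the value function.* Put $b:=\frac12\int v$. Define $V$ by $V'(x)=\int_{-\infty}^xv-b$ and $\min V=0$. Then $V$ is strictly convex, $|V'|\le b$, and $V(x)/|x|\to b$ as $|x|\to\infty$.

The function $W(u):=\mathrm EV(u+\xi)$ is nonnegative and satisfies $|W'|\le b$. It has the positive continuous second derivative $w(u)=\int\Delta(y-u)v(y)\,dy$.

For fixed $y$, the function $z\mapsto D_W(T(y),T(z))$ is locally absolutely continuous and vanishes at $y$. Its derivative is $-(T(y)-T(z))\,w(T(z))\,T'(z)$. Therefore

$$\begin{aligned}\beta D_W(T(y),T(x))&=\beta\int_x^y(y-z)\,T'(z)\,\frac{T(y)-T(z)}{y-z}\,w(T(z))\,dz\\&\le\beta\int_x^y(y-z)\,\mathcal Lv(z)\,dz\le\int_x^y(y-z)\,v(z)\,dz=D_V(y,x).\end{aligned} \tag{12}$$

This holds for either order of $x$ and $y$, because $g\mapsto\int_x^y(y-z)g(z)\,dz$ is a positive functional in both cases.

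*Step 2: a convex function.* For each $x\in\mathbb R$, define an affine function of $(y,a)\in\mathbb R^2$ as follows, where $u=\gamma y+\delta a$:

$$\begin{aligned}L_x(y,a)&:=V(x)+V'(x)(y-x)-\beta\,[W(T(x))+W'(T(x))(u-T(x))]\\&\phantom{:}=V(y)-\beta W(u)-D_V(y,x)+\beta D_W(u,T(x)).\end{aligned}$$

Let $G_0:=\sup_xL_x$. Then

$$G_0(y,a)\ge V(y)-\beta W(\gamma y+\delta a),\quad\text{with equality if } a=f(y). \tag{13}$$

The inequality follows by taking $x=y$, and the equality follows from (12). The slopes of the $L_x$ are uniformly bounded, so $G_0$ is convex and Lipschitz.

*Step 3: the cost.* On the graph of $f$,

$$G_0(y,f(y))\ge V(y)-\beta W(0)-\beta b\,|T(y)|.$$

By the choice of $\beta$, the right-hand side grows at least linearly in $|y|$. Also, $|f(y)|=O(|y|)$ as $|y|\to\infty$. Hence $G_0\ge\varepsilon(|y|+|a|)-\rho$ on the graph, for some $\varepsilon>0$ and $\rho\ge0$.

Theorem 3.1 provides a convex, Lipschitz and superadditive $G$ which satisfies (13) and has this lower bound on all of $\mathbb R^2$. Take $\lambda\in(\alpha/\beta,1)$ and put

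$$c(x,a):=\lambda G(x,a)+(1-\lambda)V(x)+(\lambda\beta-\alpha)\,W(\gamma x+\delta a)+\rho .$$

Each term is convex, Lipschitz and superadditive. The sum of the second and third terms is strictly convex. Moreover, $c\ge\lambda\varepsilon(|x|+|a|)$, so $c\in\mathcal C$. By (13),

$$c+\alpha W=\lambda(G+\beta W)+(1-\lambda)V+\rho\ge V+\rho,$$

with equality at $a=f(x)$. This proves (11). The minimizer is unique by strict convexity.

*Step 4: verification.* Let $\alpha<1$ and $U:=V+\rho/(1-\alpha)$. By (11), $U(x)\le c(x,a)+\alpha\mathrm EU(\gamma x+\delta a+\xi)$, with equality at $a=f(x)$. Since $U\ge0$, iterating the equality gives $V_c(f,x)\le U(x)$.

If $V_c(\pi,x)<\infty$, the lower bound on $c$ gives $\alpha^n\mathrm E_x^\pi|x_n|\to0$. As $U$ is Lipschitz, $\alpha^n\mathrm E^\pi_xU(x_n)\to0$. Iterating the inequality then gives $U(x)\le V_c(\pi,x)$. Thus $V_c^*=U$, and Lemma 2.3 finishes the proof. □

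**Proof of Theorem 4.2.** Let $v_0(x):=e^{-|x|}$. If $v:=\sum_{n\ge0}\beta^n\mathcal L^nv_0$ converges in $L^1$ for some $\beta>\alpha$, then $v=v_0+\beta\mathcal Lv$, and ii) of Lemma 6.2 holds. It remains to check this convergence and condition i).

a) By the Cauchy–Schwarz inequality, $T(x)=O(|x|^{1/2})$ as $|x|\to\infty$, which gives i).

A difference quotient of $T$ is an average of $T'$, so $\kappa\le|T'|\,\mathcal MT'$. Lemma 2.2 gives $\|\kappa\|_1\le(1+\sqrt2)\,\mathcal E_S(f)$. The operator $\mathcal L$ is therefore bounded on $L^1$, and the functions in its range vanish outside $S$. On such functions its norm is at most $M_S(f)\|\kappa\|_1<1/\alpha$. So the series converges for $\beta$ close to $\alpha$.

b) Now $f(x)=O(|x|^{1/2})$. Hence $T(x)/x\to\gamma<1/\alpha$, which gives i).

The difference quotients of $f$ at $z$ lie in $[-\mathcal Mf'(z),0]$, and $T'\ge-\delta|f'|$. Hence

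$$\kappa\le\gamma T'+\delta^2|f'|\,\mathcal Mf'.$$

For all $y$ and $R>0$, a change of variable gives

$$\int_{-R}^RT'(z)\,\Delta(y-T(z))\,dz=\int_{T(-R)}^{T(R)}\Delta(y-u)\,du\le1 .$$

Combine these two estimates with Lemma 2.2, and let $R\to\infty$. It follows that

$$\sup_y\int\kappa(z)\,\Delta(y-T(z))\,dz\le\gamma+(1+\sqrt2)\,\delta^2\|\Delta\|_\infty\int(f')^2<\frac1\alpha .$$

By Tonelli's theorem, the left-hand side bounds the norm of $\mathcal L$ on $L^1$. So the series converges for $\beta$ close to $\alpha$. □

**Remark 6.1.** Case a) used only i) and the inequality $\alpha M_S(f)\|\kappa\|_1<1$. In Example 5.4, $\kappa=k^2$ a.e. on $I$ and $\kappa=0$ outside $I$. Thus $\|\kappa\|_1=\mathcal E_I(f)$, and the factor $1+\sqrt2$ is not needed there.

**Proof of Theorem 4.3.** The necessity in a) and b), and the upper bound in c), follow from Lemma 2.4 and Theorem 4.1.

For the sufficiency in a), extend $g$ continuously by constants, and apply Theorem 4.2 b) with $\alpha$ small.

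For the lower bound in c), extend $g$ continuously with slope $-\gamma/\delta$. Then $T'=0$ outside $I$, and Theorem 4.2 a) applies with $S=I$.

For the sufficiency in b), restrict $g$ to a compact interval $I'$ around $\bar x$. Both $\int_{I'}(g')^2$ and $\mathcal E_{I'}(g)$ tend to $0$ as $I'$ shrinks, and $M_{I'}(g)\le\|\Delta\|_\infty$. For small $I'$, the first extension works if $\alpha\gamma<1$, and the second works if $A=\mathbb R$. □

### 6.3. One policy for all costs

The proof follows Wald's scheme [17], in which a complete class is formed from limits of optimal rules. Inequality (6) ensures that these limits are continuous nonrandomized policies.

The distribution $\nu$ is now fixed and omitted from $V_c(\pi,\nu)$. Put

$$c_0(x,a):=\sqrt{1+x^2}+\sqrt{1+a^2}+\sqrt{1+(x+a)^2}.$$

This cost is in $\mathcal C$. Its Hessian is positive definite and has a positive off-diagonal entry. Let $\mathcal S_B$ be the set of decreasing stationary policies $f\in H^1_{\rm loc}$ which satisfy (6) and $V_{c_0}(f)\le B$.

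**Lemma 6.3.** In the topology of locally uniform convergence, $\mathcal S_B$ is compact, and $f\mapsto V_c(f)$ is l.s.c. on the continuous stationary policies, for each $c\in\mathcal C$.

Proof. Let $f_n\to f$ locally uniformly, all of them continuous. Run the processes with the same initial state and the same noise. By induction on $t$, the states and controls converge pathwise. Fatou's lemma gives the lower semicontinuity.

Let $f\in\mathcal S_B$. By Markov's inequality, $|T(x_0)|\le2B(\gamma+\delta)$ with probability at least $1/2$. So on $[-R,R]$ the density of $x_1$ is at least some $p_R>0$ which does not depend on $f$. Hence

$$\alpha\,p_R\int_{-R}^R|f|\le B.$$

By monotonicity, $|f|\le B/(\alpha p_R)$ on $[-R+1,R-1]$.

It follows that $m_I(f)$ is bounded away from zero on $\mathcal S_B$, for each compact interval $I$. By (6), $\mathcal E_I(f)$ is bounded on $\mathcal S_B$. So $\mathcal S_B$ is equicontinuous on $I$, and it is relatively compact by the Arzelà–Ascoli theorem.

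Finally, $m_I$ is continuous, $\mathcal E_I$ is l.s.c. by Lemma 2.1, and $V_{c_0}$ is l.s.c. Hence $\mathcal S_B$ is closed. □

**Proof of Theorem 4.4.** Put $B:=V_{c_0}(\pi)+1<\infty$. Consider the closed sets

$$\{f\in\mathcal S_B:V_c(f)\le V_c(\pi)+\varepsilon\},$$

where $0<\varepsilon<1$, $c\in\mathcal C$ and $V_c(\pi)<\infty$. By Lemma 6.3, (7) follows if these sets have the finite intersection property.

Fix $\varepsilon$ and such costs $c_1,\dots,c_n$. Let $\sigma:=c_0+c_1+\dots+c_n$, and choose $\eta>0$ with $\eta V_\sigma(\pi)\le\varepsilon$. For $\lambda$ in the unit simplex of $\mathbb R^{n+1}$, whose vertices are $e_0,\dots,e_n$, put

$$d(\lambda):=\sum_{i=0}^n\lambda_ic_i+\eta\sigma .$$

This cost is strictly convex. It belongs to $\mathcal C_\alpha$ by Lemma 2.3, because $V_{d(\lambda)}(\pi)<\infty$. By Theorem 4.1 and Lemma 2.4, it has a unique optimal stationary policy $f_\lambda$, which is decreasing and satisfies (6).

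For policies $\pi'$ with $V_\sigma(\pi')<\infty$, the function

$$R(\lambda,\pi'):=V_{d(\lambda)}(\pi')-V_{d(\lambda)}(\pi)$$

is finite and affine in $\lambda$. Its minimum over these policies is $r(\lambda):=R(\lambda,f_\lambda)\le0$. As an infimum of affine functions, $r$ is upper semicontinuous. So it attains its maximum at some $\lambda^*$.

Fix $i\in\{0,\dots,n\}$. For $0<s<1$, let $g_s$ be the policy $f_\lambda$ with $\lambda=(1-s)\lambda^*+se_i$. Then

$$r(\lambda^*)\ge(1-s)\,R(\lambda^*,g_s)+s\,R(e_i,g_s).$$

Since $R(\lambda^*,g_s)\ge r(\lambda^*)$ and $R(e_i,g_s)\ge-V_{d(e_i)}(\pi)$, it follows that

$$R(e_i,g_s)\le r(\lambda^*)\le0,\qquad \limsup_{s\to0}R(\lambda^*,g_s)\le r(\lambda^*). \tag{14}$$

The first part of (14) gives $\eta V_{c_0}(g_s)\le V_{d(e_i)}(\pi)$. So all the $g_s$ lie in one compact set $\mathcal S_{B'}$. Let $g$ be a limit point as $s\to0$. By (14) and lower semicontinuity,

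$$V_{d(e_i)}(g)\le V_{d(e_i)}(\pi),\qquad V_{d(\lambda^*)}(g)\le V_{d(\lambda^*)}(f_{\lambda^*}).$$

The second inequality implies that $g=f_{\lambda^*}$. To see this, write $d=d(\lambda^*)$, and let $\Phi(x,a)\ge0$ be the bracket in (4), for the cost $d$, minus $V_d^*(x)$. Then

$$V_d(g)\ge\int V_d^*\,d\nu+\alpha\,\mathrm E^g_\nu\Phi(x_1,g(x_1)),\qquad \int V_d^*\,d\nu=V_d(f_{\lambda^*})<\infty .$$

So $g(x_1)=f_{\lambda^*}(x_1)$ almost surely. Since $x_1$ has a positive density and both policies are continuous, they coincide.

The first inequality now gives

$$V_{c_i}(f_{\lambda^*})\le V_{d(e_i)}(\pi)\le V_{c_i}(\pi)+\varepsilon$$

for every $i$. The case $i=0$ shows that $f_{\lambda^*}\in\mathcal S_B$. This proves the finite intersection property, and hence (7).

Finally, let $\pi$ be stationary, and suppose that equality holds in (7) for all $c\in\mathcal C_\alpha$. If $\phi$ is smooth and compactly supported on $\mathbb R^2$, then $Nc_0$ and $Nc_0+\phi$ belong to $\mathcal C_\alpha$ for large $N$. Subtracting the two equalities shows that the measure $\sum_t\alpha^t\,\mathrm P((x_t,a_t)\in\cdot\,)$ is the same under $\pi$ and under $f$. Thus $\pi(x_1)=f(x_1)$ almost surely under $\pi$. Since $x_1$ has a positive density, $\pi=f$ a.e. □

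## 7. REMARKS ON MONOTONE OPTIMAL POLICIES OF AVERAGE MCPs

The average cost of a policy is $\limsup_n n^{-1}\mathrm E_x^\pi\sum_{t<n}c(x_t,a_t)$. Under the hypotheses of Section 7 of [5], there are a constant $\rho$ and a convex function $h:\mathbb R\to\mathbb R$ such that

$$\rho+h(x)=\min_{a\in A}\,[c(x,a)+\mathrm Eh(\gamma x+\delta a+\xi)]. \tag{15}$$

**Theorem 7.1.** Suppose that Assumption 2.1 holds.

a) Let $c\in\mathcal C$, and let (15) hold, with the minimum attained, for a convex $h$ which is not affine. Then the minimizer is unique and decreasing, belongs to $H^1_{\rm loc}$, and satisfies (2) with $\alpha=1$.

b) Let $f$ satisfy the hypotheses of Theorem 4.2 with $\alpha=1$. Then $f$ is the unique minimizer in (15) for some $\rho$ and some strictly convex $h$ and $c\in\mathcal C$. For this cost, $f$ is average optimal.

Proof. a) The proof of Lemma 2.4 and the nonconstant case of Theorem 4.1 use only the optimality equation and the fact that its solution is convex and not affine. They apply to (15) without change.

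b) The proof of Theorem 4.2 verifies the hypotheses of Lemma 6.2 for $\alpha=1$ as well. So (15) holds with $h=V\ge0$. Iterating (15) along $f$ shows that the average cost of $f$ is at most $\rho$.

For any policy $\pi$,

$$n\rho+h(x)\le\mathrm E_x^\pi\sum_{t<n}c(x_t,a_t)+\mathrm E_x^\pi h(x_n).$$

If $\pi$ has a finite average cost, the lower bound on $c$ shows that $\mathrm E_x^\pi|x_n|$ is bounded along a subsequence. So is $\mathrm E_x^\pi h(x_n)$, because $h$ is Lipschitz. Dividing by $n$ along that subsequence shows that the average cost of $\pi$ is at least $\rho$. □

## 8. CONCLUSIONS

Under Assumption 2.1, as the cost and the discount factor vary, the optimal policies of [5] have exactly two properties on a compact interval: they are monotone, and they belong to $H^1$. The second property comes from the dynamics, since static minimizers need not have it. For each initial distribution, a stationary policy with finite discounted first moments which is not a.e. equal to a policy with these two properties can be replaced by one that is no worse for any cost in $\mathcal C$ and strictly better for some.

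The characterization is local. A description of $\mathbb F_\alpha$ on the whole line is not obtained, and Theorem 4.3 c) only bounds the critical discount factor. State-dependent control sets, densities with zeros, and the nonlinear Conditions C3 and C4 of [5] are not covered.
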